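# Convergence time of a distributed gradient algorithm at a nondegenerate vertex: the fastest and the slowest networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which communication network is best for the continuous-time algorithm of Yi, Hong and Liu, in which $N$ agents keep their inequality constraints private. The optimal solution is assumed to be a nondegenerate vertex. Speed is measured by the worst-case halving time $T$ of the linearized error, up to constants that depend only on the dimension and on the singular values of the active constraint gradients. For linear programs, we bound $T$ from both sides on every connected graph. The bounds match when the graph is vertex-transitive or the active gradients are orthogonal. For these programs the complete graph has $T\asymp N^4$, the largest order among connected unweighted graphs, while two cliques joined by $\lfloor\sqrt N\rfloor$ edges have $T\asymp\sqrt N$. For large $N$, the latter network is order-optimal among all weighted graphs, simultaneously for all twice continuously differentiable convex problems with such a vertex solution. The results are applied to a load sharing problem without line limits.

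*Keywords:* Distributed optimization; Constrained optimization; Primal–dual dynamics; Convergence time; Network design

## 1. Introduction

In distributed constrained optimization, a group of agents minimizes a sum of local objective functions over an intersection of local feasible sets. Yi, Hong and Liu [1] solved this problem without any exchange of objectives or constraints, by combining the projected primal–dual dynamics of [2,3] with the proportional–integral consensus of [4]. They proved convergence on every connected graph when one local objective has a positive definite Hessian, and left the convergence rate for future study.

Much has since been learned about such dynamics. Convergence was treated through projected dynamical systems in [5]. The oscillations that can persist without strict convexity were characterized in [6] and removed by regularization in [7]. Exponential stability of augmented dynamics was proved for strongly convex objectives in [8,9], and semiglobal exponential stability of a discrete-time distributed algorithm of the type in [1] was obtained in [10]. To our knowledge, however, no matching upper and lower bounds in terms of the graph are known for the algorithm of [1].

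The role of the network has been studied for other algorithms. The usual guarantees improve with the spectral gap [11,12], and exact rates are known for averaging by ADMM [13] and for gradient tracking [14]. It has also been observed that the best averaging weights need not be the best for optimization [15], and that adding a link with a long delay can slow gossip [16].

In this paper, we show that the private constraints of [1] can reverse the usual ranking of networks, even though communication is free and instantaneous. We assume that the solution is a nondegenerate vertex, and let $T$ be the worst-case halving time of the linearized error. Up to constants independent of $N$ and of the graph, the results are as follows.

(i) For linear programs, $T$ is bounded from both sides on every connected graph by explicit spectral quantities (Theorem 4.5). On a vertex-transitive graph with nonzero Laplacian eigenvalues $\mu_2,\dots,\mu_N$,
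$$T\asymp \frac{\big(N+\sum_k\mu_k^{-2}\big)^2}{\sum_k\mu_k^{-3}} .$$

(ii) For linear programs, the complete graph is a slowest connected unweighted graph, with $T\asymp N^4$. Every order-optimal network has $\mu_2\asymp N^{-1/2}$ (Theorems 5.1 and 5.2).

(iii) For smooth convex problems and large $N$, the best value over all weighted graphs is $\sqrt N+h$, where $h$ is the norm of the Hessian of the centralized Lagrangian. One graph attains it for all these problems: two cliques joined by $\lfloor\sqrt N\rfloor$ disjoint edges (Theorem 5.2). If that Hessian is well conditioned, the complete graph is order-optimal exactly when $h\gtrsim\sqrt N$ (Theorem 5.3).

The proofs use the semigroup estimate of Wei [17] and a comparison of damped and undamped motions in the spirit of Haraux [18]. Similar spectral sums, with a critical dimension four as in Example 4.7, appear in the analysis of quantum spatial search by Childs and Goldstone [19].

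Section 2 formulates the problem, and Section 3 recalls the algorithm and defines $T$. Section 4 estimates $T$ on an arbitrary graph, and Section 5 finds the extremal networks. Section 6 treats load sharing, and Section 7 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $\langle p,q\rangle=p^*q$, and $\imath=\sqrt{-1}$. The $e_i$ are coordinate vectors, $\mathbf 1\in\mathbf R^N$ is the all-ones vector, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. An $N\times N$ matrix $F$ acts on $\mathbf C^{Nm}$ as $F\otimes I_m$. We write $p\lesssim q$ if $p\le Cq$ with $C$ depending only on the numbers $m$ and $\sigma$ of Assumption 1, and $p\asymp q$ if $p\lesssim q\lesssim p$.

## 2. Problem formulation

Consider $N\ge2$ agents and the problem of [1].

**Problem 1.**
$$\min_{x\in\mathbf R^m}\ \sum_{i=1}^N f_i(x)\quad\text{subject to}\quad g^i_l(x)\le0,\quad l=1,\dots,J^i,\quad i=1,\dots,N,$$
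where $f_i$ and $g^i_l$ are convex, twice continuously differentiable, and private to agent $i$.

**Assumption 1.** Problem 1 has a KKT pair $(x^*,\lambda^*)$ at which exactly $m$ constraints are active, all with positive multipliers. Their gradients $a_1,\dots,a_m$ are the rows of a matrix $A$ whose singular values lie in $[1/\sigma,\sigma]$, where $\sigma\ge1$.

We call such a solution a *nondegenerate vertex*. No strict convexity is assumed, so linear programs with a primal and dual nondegenerate solution are covered.

Let $o(j)$ be the agent that owns the $j$th active constraint, and let $S=\{o(1),\dots,o(m)\}$. The curvature of the problem is described by
$$H_i=\nabla^2f_i(x^*)+\sum_l\lambda^*_{il}\nabla^2g^i_l(x^*)\succeq0,\qquad \bar H=\sum_iH_i,\qquad h=\|\bar H\| .$$
Put $H=\mathrm{diag}(H_1,\dots,H_N)$. Then $\|H\|\le h$ and $\sum_i\|H_i\|\le\operatorname{tr}\bar H\le mh$. For a linear program, $H=0$.

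The agents communicate over a graph $\mathcal G$ with weights $w_{ik}=w_{ki}\ge0$ and Laplacian $L$. The graph is *unweighted* if all $w_{ik}\in\{0,1\}$, which is the setting of [1].

**Assumption 2.** The graph $\mathcal G$ is connected.

Denote the eigenvalues of $L$ by $0=\mu_1<\mu_2\le\dots\le\mu_N$, and real orthonormal eigenvectors by $\phi_1,\dots,\phi_N$. Assumptions 1 and 2 are in force throughout the paper.

## 3. Distributed algorithm and its convergence time

The algorithm of [1] is
$$\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\sum_kw_{ik}(x_i-x_k)-\sum_kw_{ik}(v_i-v_k)-\sum_l\lambda_{il}\nabla g^i_l(x_i),\\
\dot v_i&=\sum_kw_{ik}(x_i-x_k),\qquad \dot\lambda_{il}=[g^i_l(x_i)]^+_{\lambda_{il}},
\end{aligned}\tag{1}$$
with $\lambda_{il}(0)\ge0$. Here $[p]^+_\lambda$ equals $p$ when $\lambda>0$, and $\max\{p,0\}$ when $\lambda=0$.

The sum $\sum_iv_i$ is conserved. For each value of this sum there is exactly one equilibrium $Z^*$ with $x_i=x^*$ and multipliers $\lambda^*$. Near $Z^*$, the inactive multipliers stay at zero once they reach it. From now on, $z=(x,v,\lambda)$ denotes the deviation of the remaining variables from $Z^*$, so that $\lambda$ has $m$ entries and $v=\Pi v$. The linearization of (1) is
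$$\dot z=-Mz,\qquad Mz=\big((H+L)x+Lv+B^T\lambda,\ -Lx,\ -Bx\big),\tag{2}$$
where $(Bx)_j=a_j^Tx_{o(j)}$. We regard $M$ as an operator on the complex vectors $z$ with $v=\Pi v$. Since $\operatorname{Re}\langle z,Mz\rangle=\langle x,(H+L)x\rangle\ge0$, the norm $\|e^{-tM}\|$ is non-increasing. The *convergence time* is
$$T=T(\mathcal G)=\inf\{t\ge0:\ \|e^{-tM}\|\le1/2\}.$$

For nonlinear problems $T$ is a local quantity. For linear programs it also controls all trajectories $Z(t)$ of (1).

**Lemma 3.1.** *Let Problem 1 be a linear program. Choose $\delta>0$ smaller than all active multipliers at $Z^*$, and such that every inactive constraint function is at most $-\delta$ within distance $\delta$ of $x^*$. Then, for $0<\epsilon<\delta$,*
$$|Z(t)-Z^*|\le\epsilon\quad\text{whenever}\quad t\ge(1+T)\Big(\frac{2|Z(0)-Z^*|}{\delta}+\log_2\frac\delta\epsilon+2\Big).$$
*For each $t<T$, there are initial states arbitrarily near $Z^*$ with $|Z(t)-Z^*|>|Z(0)-Z^*|/2$.*

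**Proof.** Solutions of (1) exist and are unique (see [5, Section 2.3]), and the distance between two solutions is non-increasing [6, Lemma 18]. Hence the ball of radius $\delta$ about $Z^*$ is invariant. In this ball the inactive multipliers vanish by time $1$, and afterwards (2) holds exactly. Starting with zero inactive multipliers gives the last claim.

It also follows that the flow map $\Phi$ over time $1+T$ at least halves the distance to $Z^*$ in the ball. For $Z$ outside the ball, let $Z'$ be the point of the segment $[Z^*,Z]$ at distance $\delta$ from $Z^*$. Then
$$|\Phi Z-Z^*|\le|Z-Z'|+\delta/2=|Z-Z^*|-\delta/2 .$$
Iterating these two estimates proves the first claim. □

Note that $\delta$ does not depend on the graph.

**Remark 3.2.** The following picture explains the results, although the proofs do not use it. System (2) implies
$$\ddot x+(H+L)\dot x+(L^2+B^TB)x=0 .$$
A network in consensus therefore moves like a body of mass $N$ held by $m$ springs, with frequency of order $N^{-1/2}$. When $H=0$, only disagreement between agents dissipates energy. A very well connected network hardly disagrees, and so it oscillates for a long time.

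## 4. The convergence time analysis

In this section, we estimate $T$ on an arbitrary graph. We first pass to the frequency domain. Define
$$\Psi=\inf\{|(M+\imath\omega)z|:\ \omega\in\mathbf R,\ |z|=1\}.$$
Theorem 1.3 of [17], specialized to finite dimension, states that $\|e^{-tM}\|\le e^{\pi/2-t\Psi}$ for all $t\ge0$ whenever $\operatorname{Re}\langle z,Mz\rangle\ge0$ for all $z$.

**Lemma 4.1.**

(a) $1/(2\Psi)\le T\le3/\Psi$.

(b) *If $z\ne0$ and $(M+\imath\omega)z=(Hx+L^{1/2}\xi,0,0)$, then $1/T\le2(\langle x,Hx\rangle+|\xi|^2)/|z|^2$.*

(c) *If $|z|=1$ and $|(M+\imath\omega)z|=\varepsilon$, then*
$$\langle x,(H+L)x\rangle\le\varepsilon,\qquad \sum_i|H_ix_i|\le(mh\varepsilon)^{1/2},\qquad |\omega|\,\big|2|x|^2-1\big|\le\varepsilon .$$

**Proof.** The upper bound in (a) follows from the quoted theorem. For any $z$, put $r=(M+\imath\omega)z$ and $p(t)=e^{\imath\omega t}z-e^{-tM}z$. Then $p(0)=0$, $\dot p=-Mp+e^{\imath\omega t}r$, and $|p(T)|\ge|z|/2$ if $T<\infty$. Since $|p(t)|\le t|r|$, the lower bound in (a) follows.

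In case (b), let $p_x$ be the first block of $p$. Then
$$\tfrac{d}{dt}|p|^2\le-2|H^{1/2}p_x|^2-2|L^{1/2}p_x|^2+2|H^{1/2}p_x||H^{1/2}x|+2|L^{1/2}p_x||\xi|\le\tfrac12\big(\langle x,Hx\rangle+|\xi|^2\big).$$
Integration over $[0,T]$ gives (b).

In (c), the first inequality is $\operatorname{Re}\langle z,r\rangle\le\varepsilon$. The second follows from $|H_ix_i|^2\le\|H_i\|\langle x_i,H_ix_i\rangle$ and the Cauchy–Schwarz inequality. The third follows from $\operatorname{Im}\langle(x,-v,-\lambda),r\rangle=\omega(|x|^2-|v|^2-|\lambda|^2)$. □

Next we introduce the graph quantities. The spectral measure of agent $i$ is $\nu_i=\sum_{k\ge2}\phi_k(i)^2\delta_{\mu_k}$. For $\omega>0$, let
$$Q_i(\omega)=1+\int\frac{d\nu_i(\mu)}{\mu^2+\omega^2},\qquad E_i(\omega)=N\omega^2Q_i(\omega),$$
$$D_i(\omega)=N\omega^4\int\frac{\mu\,d\nu_i(\mu)}{(\mu^2+\omega^2)^2},\qquad Y_i(\omega)=N\omega^4\int\frac{d\nu_i(\mu)}{(\mu^2+\omega^2)^2}.$$
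The function $E_i$ increases strictly from $0$ to $\infty$. Define $\omega_i$ and $\tau_i$ by
$$E_i(\omega_i)=1,\qquad \tau_i=\frac1{\mu_2}+\frac1{D_i(\omega_i)} .\tag{3}$$
Clearly $\omega_i\le N^{-1/2}$. In the picture of Remark 3.2, $\omega_i$ is the frequency produced by a constraint at agent $i$, and $D_i(\omega_i)$ is its damping rate.

**Lemma 4.2.** *Fix an agent $i$, and omit this index from $Q,E,D,Y,\nu$. For $\omega>0$ and $0<\alpha\le\beta$:*

(a) $D(\alpha)\le D(\beta)\le(\beta/\alpha)^4D(\alpha)$, $\ Y(\omega)\le\min\{E(\omega),D(\omega)/\mu_2\}$, *and* $D(\omega)\le\omega E(\omega)$;

(b) $E(\alpha)-(\alpha/\beta)^2E(\beta)\le(Y(\alpha)Y(\beta))^{1/2}$;

(c) $D(\omega)\ge\min\{1,E(\omega)\}^2/(2\tau_i)$;

(d) $NQ(\omega)\le\tau_i^2$.

**Proof.** Part (a) follows by comparing integrands. The left side of (b) equals
$$N\int\frac{\alpha^2(\beta^2-\alpha^2)}{(\mu^2+\alpha^2)(\mu^2+\beta^2)}\,d\nu ,$$
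so (b) follows from the Cauchy–Schwarz inequality.

If $\omega\ge\omega_i$, then $D(\omega)\ge D(\omega_i)\ge1/\tau_i$. If $\omega<\omega_i$, then (a), (b) and $Y(\omega_i)\le1$ give
$$E(\omega)\le\frac{\omega^2}{\omega_i^2}+Y(\omega)^{1/2}\le\Big(\frac{D(\omega)}{D(\omega_i)}\Big)^{1/2}+\Big(\frac{D(\omega)}{\mu_2}\Big)^{1/2}\le(2\tau_iD(\omega))^{1/2}.$$
This proves (c). Finally,
$$NQ(\omega)\le NQ(\omega_i)(1+\omega_i^2/\mu_2^2)=\omega_i^{-2}+\mu_2^{-2},$$
and $D(\omega_i)\le\omega_i$ by (a). This proves (d). □

Two elementary facts will be used repeatedly. First, $FB^T\lambda=(I\otimes A^T)\sum_j\lambda_jFe_{o(j)}\otimes e_j$ for every $N\times N$ matrix $F$, and therefore
$$|FB^T\lambda|^2\asymp\sum_j|\lambda_j|^2|Fe_{o(j)}|^2 .\tag{4}$$
Second, the matrices
$$P=L^2+\imath\omega L-\omega^2I,\qquad \Gamma=(L^2+\omega^2I)^{1/2}$$
are functions of $L$, and $P$ is comparable to $\Gamma^2$ because
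$$\tfrac12(\mu^2+\omega^2)\le|\mu^2+\imath\omega\mu-\omega^2|\le\mu^2+\omega^2 .\tag{5}$$
We always decompose $x=N^{-1/2}\mathbf 1\otimes u+y$ with $y=\Pi x$, and write $b=\Pi B^T\lambda$.

The next lemma gives the upper bound.

**Lemma 4.3.** *If $H=0$, then $T\lesssim\tau$, where $\tau=\max_{i\in S}\tau_i$.*

**Proof.** Suppose that $|z|=1$, $\omega>0$, and $(M+\imath\omega)z=(r_1,r_2,r_3)$ has norm $\varepsilon\le\eta/\tau$, where $\eta\le1$. In particular $\varepsilon\le\eta\mu_2$. We derive a contradiction when $\eta$ is small in terms of $m$ and $\sigma$; the implied constants below do not depend on $\eta$. Conjugation and continuity cover $\omega\le0$, so this gives $\Psi\ge\eta/\tau$, and Lemma 4.1(a) finishes the proof.

*Step 1: elimination of the network variables.* We have
$$(\imath\omega+L)y+Lv=\Pi r_1-b,\qquad \imath\omega v-Ly=r_2 .$$
Solving these equations and using (5), we obtain
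$$y=-\imath\omega P^{-1}b+y',\qquad v=-LP^{-1}b+v',\qquad|\Gamma y'|+|\Gamma v'|\lesssim\varepsilon .\tag{6}$$
Both $y'$ and $v'$ lie in the range of $\Pi$, so $|y'|+|v'|\lesssim\varepsilon/\mu_2\le\eta$. Put
$$q_j=Q_{o(j)}(\omega),\qquad \ell_j=q_j^{1/2}\lambda_j,\qquad \kappa_j=(Nq_j)^{-1/2}.$$
By (4) and (5),
$$|\ell|^2\asymp|\lambda|^2+|\Gamma^{-1}b|^2\asymp|\lambda|^2+|y-y'|^2+|v-v'|^2 .$$
For small $\eta$ it follows that
$$|\Gamma^{-1}b|\lesssim|\ell|\lesssim1,\qquad |u|+|\ell|\gtrsim1 .\tag{7}$$

*Step 2: the remaining equations.* The consensus part of the first equation and the $j$th row of the third equation give
$$|\imath\omega u+N^{-1/2}A^T\lambda|\le\varepsilon,\qquad N^{-1/2}(Au)_j=\imath\omega\lambda_j-(By)_j-(r_3)_j .\tag{8}$$
By (6) and (7), $|\Gamma y|\lesssim\omega+\varepsilon$. Hence
$$|(By)_j|\le|a_j|\,|\Gamma^{-1}\Pi e_{o(j)}|\,|\Gamma y|\lesssim q_j^{1/2}(\omega+\varepsilon).$$
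Since $q_j\ge1$ and $N^{-1/2}\lambda_j=\kappa_j\ell_j$, (8) yields
$$\kappa_j|\ell_j|\lesssim\omega+\varepsilon,\qquad\kappa_j|(Au)_j|\lesssim\omega+\varepsilon\qquad(j=1,\dots,m).\tag{9}$$
Lemma 4.2(d) gives $\kappa_j\ge1/\tau$. So (7) and (9) imply $1\lesssim\tau\omega+\eta$. For small $\eta$ we conclude that $\omega\gtrsim1/\tau$, and hence $\varepsilon\lesssim\eta\omega$.

*Step 3: selection of one constraint.* Lemma 4.1(c) gives $|x|^2\ge\frac12-\varepsilon/(2\omega)$ and $|y|^2\le\varepsilon/\mu_2\le\eta$. Thus $|u|^2\ge1/4$ for small $\eta$. Taking the inner product with $u$ in the first relation of (8), we get
$$\omega|u|^2\le\varepsilon+\sum_j\kappa_j|\ell_j||(Au)_j| .$$
So there is an index $j$ with $\kappa_j|\ell_j||(Au)_j|\gtrsim\omega$. Since $|(Au)_j|\lesssim1$, we have $\kappa_j|\ell_j|\gtrsim\omega$. The second bound in (9) gives $|\ell_j|\gtrsim1$, and then the first gives $\kappa_j\lesssim\omega$. In other words,
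$$|\lambda_j|^2\gtrsim N\omega^2,\qquad E_{o(j)}(\omega)=\omega^2/\kappa_j^2\gtrsim1 .\tag{10}$$

*Step 4: dissipation.* We have $|L^{1/2}y|^2\le\varepsilon$ by Lemma 4.1(c), and $|L^{1/2}y'|^2\lesssim\varepsilon^2/\mu_2\le\varepsilon$ by (6). Using (6), (4), (5), (10) and Lemma 4.2(c), we find
$$\varepsilon\gtrsim\omega^2|L^{1/2}P^{-1}b|^2\gtrsim\frac{|\lambda_j|^2}{N\omega^2}D_{o(j)}(\omega)\gtrsim D_{o(j)}(\omega)\gtrsim\frac1\tau .$$
For small $\eta$ this contradicts $\varepsilon\le\eta/\tau$. □

The lower bound comes from constructing a weakly damped oscillation. Here $H$ is arbitrary.

**Lemma 4.4.** *Let $d=\max_{i\in S}D_i(\omega_i)$. Then $1/T\le2\mu_2$, and*
$$1/T\lesssim d+h/N+hd/\mu_2 .$$

**Proof.** The unit vector $z=(0,\phi_2\otimes e_1,0)$ has $|Mz|=\mu_2$, which proves the first bound. For the second we may therefore assume that $d\le\mu_2/(64\sigma^4)$.

For $\omega>0$, let $\rho(\mu)=\operatorname{Re}\,(\mu^2+\imath\omega\mu-\omega^2)^{-1}$, and consider the real symmetric $m\times m$ matrix
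$$R(\omega)=I-\frac{AA^T}{N\omega^2}+B\rho(L)\Pi B^T .$$
It is continuous in $\omega$. Its last term stays bounded as $\omega\to0$, so it is negative definite for small $\omega$. With $t=\mu^2/\omega^2$,
$$\omega^2\rho(\mu)-\frac1{t+1}=\frac{t-2}{t^3+1}\ge-\frac8{(t+1)^2}.$$
Since $|a_j|\le\sigma$, it follows for $i=o(j)$ that
$$N\omega^2|a_j|^{-2}R_{jj}(\omega)\ge\sigma^{-2}E_i(\omega)-1-8Y_i(\omega).\tag{11}$$

Choose $j$ so that $i=o(j)$ minimizes $\omega_i$ over $S$, and put $\beta=2\sigma\omega_i$. Lemma 4.2(a) gives $Y_i(\omega_i)\le1/(64\sigma^4)$ and $Y_i(\beta)\le1/4$. Lemma 4.2(b) then gives $\sigma^{-2}E_i(\beta)\ge15/4$. By (11), $R_{jj}(\beta)>0$.

The largest eigenvalue of $R$ therefore crosses zero. Thus there are $\omega\in(0,\beta)$ and $\lambda\ne0$ with $R(\omega)\lambda=0$. By the choice of $i$ and Lemma 4.2(a), $D_k(\omega)\le16\sigma^4d$ for all $k\in S$. Complete $\lambda$ to a vector $z$ by setting
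$$u=\frac{\imath A^T\lambda}{\omega\sqrt N},\qquad y=-\imath\omega\rho(L)b,\qquad v=-L\rho(L)b .$$
Then $\imath\omega v-Lx=0$ and $\imath\omega\lambda-Bx=\imath\omega R(\omega)\lambda=0$. Moreover,
$$(\imath\omega+L)x+Lv+B^T\lambda=(I-P\rho(L))b=L^{1/2}\xi,\qquad \xi=-\imath\omega L^{1/2}(P^*)^{-1}b .$$
By (4) and (5),
$$|\xi|^2\lesssim\sum_k\frac{|\lambda_k|^2}{N\omega^2}D_{o(k)}(\omega)\lesssim d|u|^2 .$$
Also $|y|^2\le\omega^2|P^{-1}b|^2\le|\xi|^2/\mu_2$ and $\langle x,Hx\rangle\le2h|u|^2/N+2h|y|^2$. Since $|u|\le|z|$, Lemma 4.1(b) gives the result. □

The two lemmas combine into the main estimate.

**Theorem 4.5.** *Suppose Assumptions 1 and 2 hold and $H=0$, as in a linear program. Then, with $\tau_i$ given by (3),*
$$\min_{i\in S}\tau_i\ \lesssim\ T\ \lesssim\ \max_{i\in S}\tau_i .$$
*If $a_1,\dots,a_m$ are mutually orthogonal, in particular if $m=1$, then $T\asymp\max_{i\in S}\tau_i$.*

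**Proof.** The upper bound is Lemma 4.3. Lemma 4.4 with $h=0$ gives $T\gtrsim1/\mu_2+1/d=\min_{i\in S}\tau_i$.

In the orthogonal case, expand all $x_i$ and $v_i$ in the basis $a_j/|a_j|$. Then (2) becomes an orthogonal sum of $m$ systems with scalar decision variable, the $j$th having the single owner $o(j)$. The time $T$ is the largest of their convergence times, and the first part applies to each. □

**Corollary 4.6.** *Under the hypotheses of Theorem 4.5, let the weighted graph $\mathcal G$ be vertex-transitive, and put $\zeta_p=\sum_{k\ge2}\mu_k^{-p}$. Then*
$$T\asymp(N+\zeta_2)^2/\zeta_3 .$$

**Proof.** Every function of $L$ has a constant diagonal, so $\nu_i=N^{-1}\sum_{k\ge2}\delta_{\mu_k}$ for every $i$. Hence all $\tau_i$ are equal, and $T\asymp\tau_i$.

Let $\alpha=(N+\zeta_2)^{-1/2}$. Since $\alpha\le\mu_2$, we have $1/2\le E_i(\alpha)\le1$ and $D_i(\alpha)\asymp\alpha^4\zeta_3$. Lemma 4.2(c) gives $\tau_i\ge1/(8D_i(\alpha))$. Also $\alpha\le\omega_i$, so Lemma 4.2(a) gives $D_i(\alpha)\le\min\{D_i(\omega_i),\mu_2\}$. Hence $\tau_i\le2/D_i(\alpha)$. □

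**Example 4.7.** On the torus $(\mathbf Z/n\mathbf Z)^r$, with $N=n^r$, the eigenvalues are of order $|k|^2/n^2$, where $k$ runs over the integer points of $(-n/2,n/2]^r$. So $\zeta_p$ is of order $n^{2p}$, $N\log N$ or $N$, according as $r<2p$, $r=2p$ or $r>2p$.

On a vertex-transitive expander of bounded degree (see [20]), $\zeta_p$ is of order $N$. For the Cartesian product of such an expander on $n$ vertices with a ring of length $\lfloor n^{1/3}\rfloor$, $\zeta_2$ is of order $N$ and $\zeta_3$ is of order $N^{3/2}$.

Corollary 4.6 gives the following orders for linear programs. The constants may also depend on $r$ and on the expander family.

| Unweighted network | Order of $T$ |
|---|---|
| Torus, $r=1,2,3$ | $N^{2/r}$ |
| Torus, $r=4$ | $N^{1/2}\log^2N$ |
| Torus, $r=5$ | $N^{4/5}$ |
| Torus, $r=6$ | $N/\log N$ |
| Torus with $r\ge7$, or expander | $N$ |
| Product of expander and ring | $N^{1/2}$ |
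| Complete graph | $N^4$ |

Thus the best torus has dimension four.

## 5. The fastest and the slowest networks

We now optimize over the graph. Denote the unweighted complete graph by $K_N$.

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold and $H=0$.*

(a) *On every weighted graph, $T\gtrsim\mu_2^{-1}+N\mu_2+N\mu_2^3$. In particular, $T\lesssim\sqrt N$ forces $\mu_2\asymp N^{-1/2}$.*

(b) *On every unweighted graph, $T\lesssim N^2+N\Delta^3\lesssim N^4$, where $\Delta$ is the largest degree of an agent in $S$. Moreover, $T(K_N)\asymp N^4$.*

**Proof.** On the support of $\nu_i$ we have $\mu/(\mu^2+\omega^2)\le1/\mu_2$ and $\mu/(\mu^2+\omega^2)^2\le1/\mu_2^3$. Together with $E_i(\omega_i)=1$ and $\omega_i^2\le1/N$, these give
$$D_i(\omega_i)\le\min\Big\{\frac1{N\mu_2},\ \frac1{N\mu_2^3}\Big\}.\tag{12}$$
Theorem 4.5 now yields (a). Since $K_N$ has $\mu_2=N$, it follows that $T(K_N)\gtrsim N^4$.

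For the upper bound in (b), let $L^+$ be the pseudoinverse of $L$. The vector $\Pi e_i$ is the average of the vectors $e_i-e_k$. The number $\langle e_i-e_k,L^+(e_i-e_k)\rangle$ is an effective resistance, so it is at most $N$. By convexity, $\int\mu^{-1}d\nu_i=L^+_{ii}\le N$. Hence $1/\mu_2\le\operatorname{tr}L^+\le N^2$.

Fix $i\in S$, and put
$$U=\int\frac{d\nu_i}{\mu^2+\omega_i^2},\qquad V=\int\frac{\mu\,d\nu_i}{(\mu^2+\omega_i^2)^2}.$$
The Cauchy–Schwarz inequality gives $U^2\le VL^+_{ii}\le NV$. Since $N\omega_i^2(1+U)=1$,
$$\frac1{D_i(\omega_i)}=\frac{N(1+U)^2}V\le\frac{2N}V+2N^2 .$$
The measure $\nu_i$ has mass at least $1/2$ and first moment $L_{ii}\le\Delta$. By Markov's inequality it gives mass at least $1/4$ to $[N^{-2},4\Delta]$. On this interval,
$$(\mu^2+\omega_i^2)^2/\mu\le2\mu^3+2\omega_i^4/\mu\le128\Delta^3+2 .$$
Thus $1/V\lesssim\Delta^3$ and $\tau_i\lesssim N^2+N\Delta^3$. Theorem 4.5 completes the proof. □

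Let $\mathcal B_N$ be the unweighted graph formed by two cliques of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, joined by $\lfloor\sqrt N\rfloor$ pairwise disjoint edges. This graph depends neither on the problem nor on who owns the active constraints.

**Theorem 5.2.** *Suppose Assumption 1 holds, with arbitrary $H$. Every connected weighted graph satisfies*
$$T(\mathcal G)\gtrsim\sqrt N+h .$$
*For all $N$ above an absolute constant, $T(\mathcal B_N)\asymp\sqrt N+h$.*

**Proof.** Take a unit vector $p$ with $|\bar Hp|=h$, and set $x=\mathbf 1\otimes p$ and $\lambda=-A^{-T}\bar Hp$. The blocks of $Hx+B^T\lambda$ sum to zero, so there is $v=\Pi v$ with $Lv=-Hx-B^T\lambda$. Then $Mz=(0,0,-Ap)$ and $|z|^2\ge N+h^2/\sigma^2$. Lemma 4.1(a) gives the lower bound. We prove the upper bound in three steps.

*Step 1: the spectrum of $\mathcal B_N$.* Let $L_0\preceq L$ be the Laplacian of the two cliques without the joining edges. Its nonzero eigenvalues are at least $\lfloor N/2\rfloor$, so $\mu_3\ge\lfloor N/2\rfloor$.

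Let $\chi\perp\mathbf 1$ be a unit vector that is constant on each clique. Its entries have size of order $N^{-1/2}$, and so $\mu_2\le\langle\chi,L\chi\rangle\lesssim N^{-1/2}$. Write $\phi_2=c\chi+\psi$ with $\psi\perp\ker L_0$. Then
$$\lfloor N/2\rfloor|\psi|^2\le\langle\phi_2,L_0\phi_2\rangle\le\mu_2 ,$$
so $|\psi|\lesssim N^{-3/4}$. For large $N$, therefore, $|\phi_2(i)|\asymp N^{-1/2}$ for all $i$, with opposite signs on the two cliques. Summing over the joining edges gives $\mu_2\gtrsim N^{-1/2}$.

*Step 2: the case $H=0$.* Step 1 gives $1\le Q_i(\omega)\le1+\phi_2(i)^2\mu_2^{-2}+\mu_3^{-2}\lesssim1$. Hence $\omega_i\asymp N^{-1/2}$ for all $i$. Keeping only the eigenvalue $\mu_2$,
$$D_i(\omega_i)\ge\frac{N\omega_i^4\,\phi_2(i)^2\mu_2}{(\mu_2^2+\omega_i^2)^2}\asymp N^{-1/2}.$$
Thus $\tau_i\lesssim\sqrt N$. Let $M_0$ be the operator (2) with $H$ replaced by $0$. By Lemmas 4.3 and 4.1(a), the resolvent $G_\omega=(M_0+\imath\omega)^{-1}$ satisfies $\|G_\omega\|\lesssim\sqrt N$ for all real $\omega$.

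*Step 3: adding curvature.* We claim that a force on a single agent has a bounded response:
$$|G_\omega(e_i\otimes p,0,0)|\lesssim|p|\qquad(p\in\mathbf C^m).\tag{13}$$
Write $e_i=e'+e''$, where $e'$ is the projection onto $\mathrm{span}(\phi_1,\phi_2)$. Since $|e'|\lesssim N^{-1/2}$, Step 2 bounds the contribution of $e'$.

For $r=e''\otimes p$, put $x''=\imath\omega P^{-1}r$ and $z''=(x'',LP^{-1}r,0)$, where $P$ is inverted on the span of $\phi_3,\dots,\phi_N$. By (5), $|z''|\lesssim|p|/N$. Moreover $(M_0+\imath\omega)z''=(r,0,-Bx'')$. Therefore
$$G_\omega(r,0,0)=z''+G_\omega(0,0,Bx''),$$
which has norm $\lesssim|p|$. This proves (13).

Now let $|z|=1$ and $|(M+\imath\omega)z|=\varepsilon$. We have
$$z=G_\omega(M+\imath\omega)z-\sum_iG_\omega(e_i\otimes H_ix_i,0,0).$$
By (13) and Lemma 4.1(c), $1\lesssim\sqrt N\varepsilon+(h\varepsilon)^{1/2}$. Hence $\Psi\gtrsim1/(\sqrt N+h)$, and Lemma 4.1(a) applies. □

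The next result determines how much curvature the complete graph needs in order to be competitive.

**Theorem 5.3.** *Under Assumption 1, $1/T(K_N)\lesssim N^{-4}+h/N$. If in addition $\bar H\succeq(h/\sigma)I$ and $h\ge N^{-3}$, then*
$$T(K_N)\asymp N/h+h .$$
*Consequently, when $\bar H\succeq(h/\sigma)I$, the graph $K_N$ attains the optimal order $\sqrt N+h$ if and only if $h\gtrsim\sqrt N$, for large $N$.*

**Proof.** The first claim follows from Lemma 4.4 and (12). Together with Theorem 5.2, it gives $T(K_N)\gtrsim N/h+h$ when $h\ge N^{-3}$.

For the upper bound, let $|z|=1$ and $|(M+\imath\omega)z|=\varepsilon$. Since $L=N\Pi$, Lemma 4.1(c) gives $\langle x,Hx\rangle+N|y|^2\le\varepsilon$. Then
$$\frac{h|u|^2}{\sigma N}\le\langle x-y,H(x-y)\rangle\le2\varepsilon+\frac{2h\varepsilon}N ,$$
so $|x|^2\lesssim\varepsilon(N/h+1)$. If $|x|^2\ge1/4$, it follows that $1/\varepsilon\lesssim N/h+1$.

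Otherwise Lemma 4.1(c) gives $|\omega|\le2\varepsilon$. Summing the first block of $(M+\imath\omega)z$ over the agents gives $|\lambda|\lesssim\sqrt N\varepsilon+(h\varepsilon)^{1/2}$. Applying $\Pi$ to the same block gives $|v|\lesssim\varepsilon+(h\varepsilon)^{1/2}+|\lambda|+|y|$. Since $|v|^2+|\lambda|^2\ge3/4$, we obtain $1/\varepsilon\lesssim\sqrt N+h$.

As $1\le\sqrt N\le N/h+h$, both cases yield $1/\varepsilon\lesssim N/h+h$, and Lemma 4.1(a) applies. The last assertion follows by comparing these estimates with $\sqrt N+h$, using the first claim when $h<N^{-3}$. □

**Remark 5.4.** Three natural remedies leave the complete graph slower than $\mathcal B_N$ by a factor of order at least $\sqrt N$.

(i) *One strictly convex agent.* If $H_1=I$ and all other $H_i$ vanish, as the hypotheses of [1] allow, then $T(K_N)\asymp N$ and $T(\mathcal B_N)\asymp\sqrt N$.

(ii) *A tuned gain.* Give all edges of the complete graph the weight $\gamma/N$. For a linear program, Corollary 4.6 gives $T\asymp N(1+\gamma^2)^2/\gamma\gtrsim N$ for every $\gamma>0$.

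(iii) *Augmented constraints.* Treating the inequality constraints as in [8], with unit parameters, replaces $H$ in (2) by the block diagonal matrix $H+B^TB$. For a linear program this gives $\bar H=A^TA$. Theorems 5.2 and 5.3, with $\sigma$ replaced by $\sigma^4$, again give the orders $\sqrt N$ and $N$.

## 6. Application to load sharing

### 6.1. Problem statement

We consider a simpler model than that of [1, Section 5], without line limits or upper generation limits. Bus $i$ has a load $P_i^d$. It may have a price-responsive device that injects $p_i\in\mathbf R$ at cost $p_i^2/(2\beta_i)$; we put $\beta_i=0$ if it has none. Some buses can also supply any power $P_i^g\ge0$ at a private unit cost $c_i$.

The dual of meeting the total load at least cost is the price problem
$$\min_{x\in\mathbf R}\ \sum_i\Big(\frac{\beta_i}2x^2-P_i^dx\Big)\quad\text{subject to}\quad x-c_i\le0\ \text{ at each supplying bus}.\tag{14}$$
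When (1) is applied to (14), $x_i$ is the price estimate of bus $i$, and the multiplier of its constraint is its supply $P_i^g$.

Suppose that the lowest cost $c_{\min}$ occurs at a single bus $i_0$, and that $\sum_iP_i^d>c_{\min}\sum_i\beta_i$. Then Assumption 1 holds with $m=\sigma=1$, $S=\{i_0\}$ and $h=\sum_i\beta_i$. Theorems 4.5, 5.2 and 5.3 give the following result, with absolute constants.

**Corollary 6.1.** *Under these conditions and for large $N$, the least convergence time over all connected weighted graphs is of order $\sqrt N+\sum_i\beta_i$, and $\mathcal B_N$ attains it. The graph $K_N$ attains it if and only if $\sum_i\beta_i\gtrsim\sqrt N$. If all $\beta_i=0$, then $T\asymp\tau_{i_0}$ on every connected graph.*

### 6.2. Example

Let all $\beta_i=0$. On $K_N$ the order $N^4$ can be checked by hand. The function $x(t)=e^{st}(\mathbf 1+c\,\Pi e_{i_0})$ solves the second-order equation in Remark 3.2 if
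$$c=\frac{Ns^2}{s^2+Ns+N^2},\qquad s^4+Ns^3+(N^2+1)s^2+s+N=0 .$$
Rescaling $s$ by $N^{-1/2}$ shows that the quartic has two roots $s\sim\pm\imath N^{-1/2}$, for which $c\sim-N^{-2}$. Taking the inner product of the differential equation with $x$ gives, for non-real $s$,
$$\operatorname{Re}s=-\frac{\langle x,Lx\rangle}{2|x|^2}\sim-\frac1{2N^4}.$$
So the slow convergence comes from a true eigenvalue. The common price oscillates for a number of periods of order $N^{7/2}$ before its amplitude halves.

The position of the cheapest supplier also matters. On a star with $i_0$ at the center, $\nu_{i_0}$ is the same as on $K_N$, and $T\asymp N^4$. With $i_0$ at a leaf, $\nu_{i_0}$ has mass $1-1/(N-1)$ at $\mu_2=1$, and $T\asymp N$.

## 7. Conclusions

We estimated the convergence time of the algorithm of [1] at a nondegenerate vertex, with constants independent of the network. For linear programs, the complete graph has the largest order among connected unweighted graphs, and an order-optimal network must have algebraic connectivity of order $N^{-1/2}$. For large $N$, a single such network is order-optimal for all smooth convex problems satisfying Assumption 1.

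The results concern the continuous-time algorithm with unit multiplier gains, and for nonlinear problems they concern its linearization. Degenerate and non-vertex solutions, the dependence on $m$, and directed graphs are not treated here.
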